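# A PROXIMAL-LIKE ELLIPSOID METHOD AND A CUBE-ROOT LAW FOR MONOTONE VARIATIONAL INEQUALITIES WITH A LIPSCHITZ ENVELOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone operator on $\mathbb R^s$ that is Lipschitz continuous in the Hausdorff distance is single-valued. We therefore study multi-valued monotone operators on $\mathbb R^s$ that are only *contained* in an $L$-Lipschitz multi-valued mapping whose values have dimension at most $r$. For variational inequalities on a compact convex set of diameter $D$, we give an algorithm whose dual gap after $N$ evaluations of the operator is $O(r^{1/3}LD^2/N)$, plus a term that decays exponentially in $N/r$. The algorithm uses neither $L$, nor $r$, nor the containing mapping. For $r\le N$ and $s\ge 5N+1$, every deterministic method has worst-case gap $\Omega((r/\log 3N)^{1/3}LD^2/N)$. Hence the exponent $1/3$ is optimal.

*2020 Mathematics Subject Classification:* 65K15, 90C33, 90C60, 47H05.

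*Keywords:* Multi-valued variational inequalities, monotonicity, Hausdorff distance, inscribed ellipsoids, oracle complexity.

## 1. Introduction

Throughout the paper, $C\subset\mathbb R^s$ is a nonempty compact convex set of diameter at most $D>0$, the function $g:C\to\mathbb R$ is convex and continuous, and $F:\mathbb R^s\to2^{\mathbb R^s}$ is monotone with nonempty values. The multi-valued mixed variational inequality asks for $x^*\in C$ and $w^*\in F(x^*)$ with

$$\langle w^*,x-x^*\rangle+g(x)-g(x^*)\ge0,\quad\forall x\in C. \tag{1.1}$$

We measure the error of $\bar x\in C$ by the dual gap function

$$h(\bar x):=\sup\{\langle w,\bar x-x\rangle+g(\bar x)-g(x):x\in C,\ w\in F(x)\}.$$

The data $C$ and $g$ are known. An *evaluation* of $F$ at $x$ returns one arbitrary element of $F(x)$. We put $M:=\sup\{\|u\|:x\in C,\ u\in F(x)\}$, which is finite because a monotone operator with full domain is locally bounded.

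Three rates are classical for $g=0$. Averaged subgradient steps give $h=O(MD/\sqrt N)$ after $N$ evaluations. Cutting-plane methods converge geometrically, at a speed that deteriorates with $s$ [16, 17]. If $F$ is single-valued and $L$-Lipschitz, Korpelevich's iteration [12]

$$y^k=Pr_C(x^k-\lambda F(x^k)),\qquad x^{k+1}=Pr_C(x^k-\lambda F(y^k))$$

gives $h=O(LD^2/N)$ after averaging [15], and this order is optimal in high dimension [18].

To carry the Lipschitz theory over to multi-valued operators, Anh, Thach and Kim [1] assume that $F$ is monotone and $L$-Lipschitz in the Hausdorff distance. Given $u^k\in F(x^k)$ and $\bar L>L$, they compute

$$\begin{cases}y^k=prox_{\lambda_kg}(x^k-\lambda_ku^k),\\ v^k\in F(y^k)\ \text{ with }\ \|u^k-v^k\|\le\bar L\|x^k-y^k\|,\\ x^{k+1}=x^k-\gamma_k\rho_k\big(x^k-y^k-\lambda_k(u^k-v^k)\big),\end{cases}$$

and they state an ergodic rate $O(1/\sqrt N)$. However, by a result of Kenderov [10], these two assumptions force $F$ to be single-valued (Lemma 2.1). The question behind [1] thus remains: how much of the Lipschitz theory survives for operators that really are multi-valued?

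We place the two assumptions on two different mappings. The operator $F$ is monotone, and $F(x)\subset K(x)$ for a mapping $K$ that is $L$-Lipschitz on $\mathbb R^s$ in the Hausdorff distance. If every $K(x)$ lies in an affine subspace of dimension at most $r$, we call $K$ an $(L,r)$-*envelope* of $F$. The subspace may move with $x$. The case $r=0$ is the setting of [1], and the case $r=s$, $L=0$ contains every bounded monotone operator.

Our two main results determine the price of $r$ up to a logarithm. Let $r\ge1$ and $g=0$.

**Upper bound** (Theorem 4.3). If $F$ has an $(L,r)$-envelope, then Algorithm 3.1, whose only inputs are $C$, $D$ and $N$, finds with at most $N$ evaluations a point $\bar x$ with

$$h(\bar x)=O\Big(r^{1/3}\,\frac{LD^2}{N}+\frac{MD}{\sqrt N}\,e^{-N/(320r)}\Big). \tag{1.2}$$

For general $g$ the same holds with $MD$ replaced by $MD+\max_Cg-\min_Cg$.

**Lower bound** (Theorem 5.5). Let $r\le N$, $s\ge5N+1$, and let $C$ be a ball of diameter $D$. For every deterministic method with $N$ evaluations there is a monotone $F$ with an $(L,r)$-envelope and $M\le LD$ for which

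$$h(\bar x)\ge10^{-5}\Big(\frac r{\log3N}\Big)^{1/3}\frac{LD^2}N. \tag{1.3}$$

The closest earlier work that we know concerns minimization, where function values are available. For convex functions with quadratic growth and $k$ unknown smooth pieces, Zhang and Sra [21] proved global linear convergence with a factor $k^2$ in the complexity, and Lin and Zhang [13] obtained an accelerated bound with a factor $k$. Davis and Jiang [7] proved local, dimension-free, nearly linear convergence in the presence of an active manifold. Gladin [9] bounds the cost of a cutting-plane method by the dimension of the gradient directions that it discovers. In our setting there is no objective function, there may be $2^r$ pieces or infinitely many, and the jumps of $F$ may together span the whole space.

The algorithm is a regularized form of the method of inscribed ellipsoids [11, 20], combined with the accuracy certificates of [16]. Its subproblem has the form used in confidence-weighted learning [6]. Other combinations of cutting planes with regularization or gradient steps appear in [14, 19, 22]. The main new ingredients are a spectral inequality for monotone operators with an envelope (Lemma 4.2) and the operator constructed in Section 5.

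We count only evaluations of $F$. Each iteration solves a convex program with a matrix variable, and the absolute constants are large. We do not know whether the logarithm in (1.3) can be removed.

Section 2 contains definitions, examples and auxiliary facts. Section 3 presents the algorithm and its convergence. Sections 4 and 5 prove (1.2) and (1.3).

## 2. Preliminaries

Norms are Euclidean, $\log$ is the natural logarithm, and $a_+=\max\{a,0\}$. Monotonicity of $F$ means that $\langle u-v,x-y\rangle\ge0$ whenever $u\in F(x)$ and $v\in F(y)$. If the right side can be replaced by $\beta\|x-y\|^2$ with $\beta>0$, then $F$ is *$\beta$-strongly monotone*. The Hausdorff distance is

$$\rho(A,B):=\max\Big\{\sup_{a\in A}\operatorname{dist}(a,B),\ \sup_{b\in B}\operatorname{dist}(b,A)\Big\},$$

and a multi-valued mapping $K$ is *$L$-Lipschitz* if $\rho(K(x),K(y))\le L\|x-y\|$ for all $x,y\in\mathbb R^s$.

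**Lemma 2.1.** ([10]) *If the monotone operator $F$ is $L$-Lipschitz, then it is single-valued.*

*Proof.* Let $u,u'\in F(x)$. There are $v_t\in F(x+t(u'-u))$ with $v_t\to u$ as $t\downarrow0$. Monotonicity gives $\langle v_t-u',u'-u\rangle\ge0$, and in the limit $u=u'$. □

**Definition 2.2.** An *$(L,r)$-envelope* of $F$ is an $L$-Lipschitz mapping $K:\mathbb R^s\to2^{\mathbb R^s}$ such that, for every $x$, we have $F(x)\subset K(x)$ and the affine hull $\operatorname{aff}K(x)$ has dimension at most $r$.

**Example 2.3.** Suppose that $F(x)\subset A(x)+J(x)Y$, where $A:\mathbb R^s\to\mathbb R^s$ is $L_A$-Lipschitz, $J:\mathbb R^s\to\mathbb R^{s\times r}$ is $L_J$-Lipschitz in the operator norm, and $Y\subset\mathbb R^r$ is bounded. Then $K(x)=A(x)+J(x)Y$ is an $(L,r)$-envelope with $L=L_A+L_J\sup_{y\in Y}\|y\|$. This covers monotone operators of the following kinds:

(i) $F(x)=A(x)+c'(x)^\top\partial f(c(x))$, where $f:\mathbb R^r\to\mathbb R$ is convex and Lipschitz and $c$ has a Lipschitz Jacobian;

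(ii) $F(x)=A(x)+\sum_{i=1}^r\operatorname{Sign}(c_i(x))J_i(x)$, where the vector fields $J_i$ are Lipschitz and $\operatorname{Sign}(0)=[-1,1]$;

(iii) operators whose values lie in the convex hull of the values of $r+1$ Lipschitz mappings.

The next lemma removes $g$ by passing to its epigraph.

**Lemma 2.4.** *Let $\Lambda:=(\max_Cg-\min_Cg)/D$ and*

$$\hat C:=\{(x,t)\in C\times[0,D]:g(x)-\min\nolimits_Cg\le\Lambda t\},\qquad\hat F(x,t):=F(x)\times\{\Lambda\}.$$

*Then $\hat C$ is compact and convex with diameter at most $\sqrt2D$. The operator $\hat F$ is monotone, is bounded by $M+\Lambda$ on $\hat C$, and has an $(L,r)$-envelope if $F$ has one. The gap function $\hat h$ of the problem with data $(\hat C,\hat F,0)$ satisfies $h(\bar x)\le\hat h(\bar x,\bar t)$ for all $(\bar x,\bar t)\in\hat C$.*

*Proof.* An envelope of $\hat F$ is $K(x)\times\{\Lambda\}$. For $x\in C$ choose $t\in[0,D]$ with $\Lambda t=g(x)-\min_Cg$. Then $(x,t)\in\hat C$ and $g(\bar x)-g(x)\le\Lambda(\bar t-t)$, which gives the last claim. The other claims are immediate. □

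**From now on we assume $g=0$.** We also need the transportation formula for the enlargement of a monotone operator.

**Lemma 2.5.** ([3, 4]) *Let $u^i\in F(x^i)$, and let $\bar x=\sum_i\lambda_ix^i$ and $\bar u=\sum_i\lambda_iu^i$ be finite convex combinations. Then*

$$\Delta:=\sum_i\lambda_i\langle u^i,x^i-\bar x\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle u^i-u^j,x^i-x^j\rangle\ge0,$$

*and $\langle\bar u-w,\bar x-y\rangle\ge-\Delta$ for all $y\in\mathbb R^s$ and $w\in F(y)$.*

Indeed, $\langle\bar u-w,\bar x-y\rangle+\Delta=\sum_i\lambda_i\langle u^i-w,x^i-y\rangle\ge 0$.

## 3. Proximal-like ellipsoid algorithm

Each evaluation $u^i\in F(x^i)$ defines an affine function $\ell_i(z):=\langle u^i,x^i-z\rangle$, which is nonnegative at every solution. Put

$$\varepsilon_k:=\max_{z\in C}\min_{i<k}\ell_i(z),\qquad\mathcal E_k:=\{(z,\Sigma):z\in C,\ \Sigma\succ0,\ \langle u^i,\Sigma u^i\rangle^{1/2}\le\ell_i(z)\ \ \forall i<k\}.$$

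A pair in $\mathcal E_k$ describes an ellipsoid that has its center in $C$ and lies in the half-spaces $\{\ell_i\ge0\}$, $i<k$. The algorithm picks such an ellipsoid as close as possible to a fixed small ball.

**Algorithm 3.1.**

**Step 0.** Choose $N\ge1$ and $x^0\in C$. Set $\sigma^2:=10D^2/N$, $\Sigma_0:=\sigma^2I$, $k:=0$, and

$$\Psi(z,\Sigma):=\frac{\|z-x^0\|^2+\operatorname{tr}\Sigma}{\sigma^2}-\log\det\frac{\Sigma}{\sigma^2}-s,\qquad\psi_k:=\inf_{\mathcal E_k}\Psi .$$

**Step 1.** Take any $u^k\in F(x^k)$. If $k+1=N$ or $\varepsilon_{k+1}\le0$, go to Step 3.

**Step 2.** Find $(x^{k+1},\Sigma_{k+1})\in\mathcal E_{k+1}$ with $\Psi(x^{k+1},\Sigma_{k+1})\le\psi_{k+1}+\frac1{30}$. Increase $k$ by one and go to Step 1.

**Step 3.** Set $\varepsilon:=\varepsilon_{k+1}$. Find convex weights $\lambda_0,\dots,\lambda_k$ with $\max_{z\in C}\sum_i\lambda_i\ell_i(z)=\varepsilon$. Return $\bar x=\sum_i\lambda_ix^i$ and $\bar u=\sum_i\lambda_iu^i$.

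**Remark 3.2.** (i) If $\varepsilon_{k+1}>0$, then $u^k\ne0$ and $\mathcal E_{k+1}\neq\emptyset$. Step 2 is a convex program in $(z,\Sigma^{1/2})$. We have $\Psi\ge0$ and $\psi_0=\Psi(x^0,\Sigma_0)=0$.

(ii) The weights in Step 3 exist by the minimax theorem. For $y\in C$ and $w\in F(y)$, monotonicity gives $\langle w,\bar x-y\rangle\le\sum_i\lambda_i\ell_i(y)$. Hence

$$h(\bar x)\le\varepsilon. \tag{3.1}$$

(iii) All our bounds on $\varepsilon$ are trivial if $\varepsilon\le0$. In Lemmas 3.3, 3.4 and 4.2 we therefore assume $\varepsilon>0$. In that case $N$ evaluations were made, and $\psi:=\psi_N$ is finite.

The first lemma shows that the values $\psi_k$ grow steadily and control the motion of the iterates.

**Lemma 3.3.** *We have $\psi_{k+1}\ge\psi_k+\frac15$ for $0\le k<N$, so that $N\le5\psi$. Moreover,*

$$\|x^j-x^k\|^2\le3\sigma^2(\psi_j-\psi_k),\quad0\le k\le j<N. \tag{3.2}$$

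*Proof.* Let $(z,\Sigma)\in\mathcal E_{k+1}\subset\mathcal E_k$ and put

$$\Gamma:=\Psi(x^k,\Sigma_k)+\Psi(z,\Sigma)-2\psi_k.$$

Write $\Sigma_k=RR^\top$ and $\Sigma=RB^2R^\top$, where $B=\operatorname{diag}(b_1,\dots,b_s)\succ0$. Let $d:=x^k-z$, $e:=R^{-1}d$ and $\bar z:=(x^k+z)/2$. Consider

$$\Sigma':=R\Big(\frac{I+B}2\Big)^2R^\top,\qquad\Sigma'':=RBR^\top+\frac14dd^\top.$$

For $i<k$ we have $\|R^\top u^i\|\le\ell_i(x^k)$ and $\|BR^\top u^i\|\le\ell_i(z)$. The triangle and Cauchy–Schwarz inequalities give

$$\langle u^i,\Sigma'u^i\rangle^{1/2}\le\ell_i(\bar z),\qquad\langle u^i,\Sigma''u^i\rangle\le\ell_i(x^k)\ell_i(z)+\tfrac14\big(\ell_i(x^k)-\ell_i(z)\big)^2=\ell_i(\bar z)^2.$$

So $(\bar z,\Sigma')$ and $(\bar z,\Sigma'')$ belong to $\mathcal E_k$, and $\Psi\ge\psi_k$ at both pairs. Now

$$2\|\bar z-x^0\|^2=\|x^k-x^0\|^2+\|z-x^0\|^2-\tfrac12\|d\|^2,\qquad B\preceq\Big(\frac{I+B}2\Big)^2\preceq\frac{I+B^2}2.$$

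Evaluating $\Psi$ at the two pairs, we obtain

$$\Gamma\ge\frac{\|d\|^2}{2\sigma^2}+2\sum_{i}\log\frac{(1+b_i)^2}{4b_i},\qquad\Gamma\ge2\log\Big(1+\frac{\langle e,B^{-1}e\rangle}4\Big). \tag{3.3}$$

Every logarithm in (3.3) is nonnegative.

The constraint with index $k$ reads $\|BR^\top u^k\|\le\langle BR^\top u^k,B^{-1}e\rangle$. Thus $\|B^{-1}e\|\ge1$ and $\langle e,B^{-1}e\rangle\ge\min_ib_i$. Use the first inequality in (3.3) if $\min_ib_i\le\frac12$, and the second otherwise. In both cases $\Gamma\ge2\log\frac98$. Therefore

$$\Psi(z,\Sigma)\ge\psi_k+2\log\tfrac98-\tfrac1{30}\ge\psi_k+\tfrac15,$$

which proves the first claim. For $j>k$, take $(z,\Sigma)=(x^j,\Sigma_j)$ in (3.3). This gives

$$\frac{\|x^j-x^k\|^2}{2\sigma^2}\le\psi_j-\psi_k+\frac1{15}\le\frac43(\psi_j-\psi_k),$$

and (3.2) follows. □

**Lemma 3.4.** *There are positive weights $\pi_0,\dots,\pi_{N-1}$ with sum one and a number $\delta\ge\varepsilon$ such that*

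$$\sum_k\pi_k\ell_k(z)\le\delta,\quad\forall z\in C, \tag{3.4}$$

*and, with $P:=\sum_k\pi_ku^k(u^k)^\top$ and $\kappa:=\sigma^2N/(\varepsilon\delta)$,*

$$\psi\le2\log\det(I+\kappa P). \tag{3.5}$$

*Proof.* Let $z'\in C$ satisfy $\ell_k(z')\ge\varepsilon$ for all $k$, and let $\hat z$ maximize $\prod_k\ell_k(z)_+$ over $C$. All $\ell_k(\hat z)$ are positive. The optimality condition for $\sum_k\log\ell_k$ gives $\sum_k\ell_k(z)/\ell_k(\hat z)\le N$ on $C$. Put

$$\delta:=\frac{N}{\sum_k1/\ell_k(\hat z)},\qquad\pi_k:=\frac{\delta}{N\ell_k(\hat z)}.$$

Then (3.4) holds, and taking $z=z'$ shows that $\delta\ge\varepsilon$.

Let $z:=(\hat z+z')/2$ and $\Sigma:=\sigma^2(I+\kappa P)^{-1}$. Since $\Sigma^{-1}\succeq u^k(u^k)^\top/(\varepsilon\ell_k(\hat z))$, we have

$$\langle u^k,\Sigma u^k\rangle\le\varepsilon\ell_k(\hat z)\le\ell_k(z)^2.$$

So $(z,\Sigma)\in\mathcal E_N$. As $\operatorname{tr}\Sigma\le s\sigma^2$, it follows that $\psi\le D^2/\sigma^2+\log\det(I+\kappa P)$. Finally, $D^2/\sigma^2=N/10\le\psi/2$ by Lemma 3.3. □

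Convergence needs no envelope.

**Theorem 3.5.** *The output of Algorithm 3.1 satisfies $h(\bar x)\le\varepsilon\le10MD/\sqrt N$. If $F$ is maximal monotone, then every cluster point of the outputs $(\bar x,\bar u)$ as $N\to\infty$ is a solution $(x^*,w^*)$ of Problem (1.1).*

*Proof.* If $\varepsilon>0$, Lemmas 3.3 and 3.4 give $N/5\le2\kappa\operatorname{tr}P\le20D^2M^2/\varepsilon^2$. Together with (3.1), this proves the estimate.

For the weights of Step 3, the number $\Delta=\sum_i\lambda_i\ell_i(\bar x)$ of Lemma 2.5 lies in $[0,\varepsilon]$. Hence $\langle\bar u-w,\bar x-y\rangle\ge-\varepsilon$ whenever $w\in F(y)$. Also $\langle\bar u,\bar x-z\rangle=\sum_i\lambda_i\ell_i(z)-\Delta\le\varepsilon$ for $z\in C$. At a cluster point, the first inequality and maximality give $w^*\in F(x^*)$, and the second gives (1.1). □

## 4. Rate of convergence

In this section $K$ is an $(L,r)$-envelope of $F$ and $r\ge1$. By (3.5), it is enough to show that the eigenvalues $\omega_1\ge\omega_2\ge\cdots$ of $P$ decay quickly. We set $\omega_i=0$ for $i>s$, and note that $\omega_i=0$ for $i>N$.

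We first show that the envelope also controls the enlargement of $F$.

**Lemma 4.1.** *Let $\Delta\ge0$, and suppose that $\langle u-w,x-y\rangle\ge-\Delta$ for all $y\in\mathbb R^s$ and $w\in F(y)$. Then, for every $\tilde x\in\mathbb R^s$,*

$$\operatorname{dist}(u,\operatorname{aff}K(\tilde x))\le2\sqrt{L\Delta}+L\|x-\tilde x\|.$$

*Proof.* Let $a$ be the projection of $u$ onto $\operatorname{aff}K(\tilde x)$. We may assume $u\neq a$. Put $e:=(u-a)/\|u-a\|$, and take $t>0$ and $w\in F(x+te)$. The hypothesis gives $\langle u-w,e\rangle\le\Delta/t$. Since $e$ is normal to $\operatorname{aff}K(\tilde x)$ and $w\in K(x+te)$,

$$\langle w-a,e\rangle\le\operatorname{dist}(w,K(\tilde x))\le L\|x-\tilde x\|+Lt.$$

Add the two inequalities and take the infimum over $t$. □

The vectors $u^k$ collected in a short window of iterations lie near one $r$-dimensional affine subspace, because the iterates move little. The next lemma uses monotonicity to show that $p$ windows can share one such subspace up to translations, however far apart they are.

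**Lemma 4.2.** *For all positive integers $p$ and $G$,*

$$\sum_{i>G(r+p)}\omega_i\le8pL\delta+\frac{3L^2\sigma^2\psi}{pG}. \tag{4.1}$$

*Proof.* Let $m:=pG$. Divide $[0,1]$ into consecutive intervals $I_0,\dots,I_{N-1}$ of lengths $\pi_0,\dots,\pi_{N-1}$. For $j=1,\dots,m$, independently, choose a point uniformly in the window $((j-1)/m,j/m)$. Set $(X_j,U_j):=(x^k,u^k)$ if the point falls in $I_k$. The average of the $m$ distributions of the index $k$ is $\pi$.

For a random vector $X$, write $\operatorname{Var}X:=\mathbb E\|X-\mathbb EX\|^2$. This is half the mean squared distance between two independent copies of $X$. The index ranges of successive windows are ordered and share at most an endpoint. So (3.2) telescopes to

$$\sum_{j=1}^m\operatorname{Var}X_j\le\tfrac32\sigma^2\psi. \tag{4.2}$$

For $i\ne j$, let $d_{ij}:=\mathbb E\langle U_i-U_j,X_i-X_j\rangle\ge0$. By monotonicity, Lemma 2.5, and (3.4) at $z=\sum_k\pi_kx^k$,

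$$\sum_{i\ne j}d_{ij}\le m^2\sum_{k,l}\pi_k\pi_l\langle u^k-u^l,x^k-x^l\rangle\le2m^2\delta.$$

In a uniformly random partition of $\{1,\dots,m\}$ into $G$ groups of size $p$, two distinct indices share a group with probability at most $p/m$. We can therefore fix a partition into groups $J$ with

$$\sum_J\ \sum_{i,j\in J,\ i\ne j}d_{ij}\le2pm\delta. \tag{4.3}$$

For a group $J$, put

$$X:=\frac1p\sum_{j\in J}X_j,\qquad U:=\frac1p\sum_{j\in J}U_j,\qquad\Delta:=\frac1{2p^2}\sum_{i,j\in J}\langle U_i-U_j,X_i-X_j\rangle.$$

The affine subspace $A_J:=\operatorname{aff}K(\mathbb EX)$ is not random. By Lemmas 2.5 and 4.1,

$$\operatorname{dist}(U,A_J)^2\le8L\Delta+2L^2\|X-\mathbb EX\|^2.$$

Let $V_J$ be the linear subspace parallel to $A_J$, and let $Q_J$ be the orthogonal projection onto $V_J^\perp$. The expectation of the left side is at least $\operatorname{Var}(Q_JU)$. Taking expectations, using independence and multiplying by $p^2$, we get

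$$\sum_{j\in J}\operatorname{Var}(Q_JU_j)\le4L\sum_{i,j\in J,\ i\ne j}d_{ij}+2L^2\sum_{j\in J}\operatorname{Var}X_j. \tag{4.4}$$

Let $V$ be spanned by all the $V_J$ and by the $m$ vectors $\mathbb EU_j$. Then $\dim V\le G(r+p)$, and $\operatorname{dist}(U_j,V)\le\|Q_J(U_j-\mathbb EU_j)\|$ for $j\in J$. Summing (4.4) over the groups and using (4.2) and (4.3) yields

$$\sum_k\pi_k\operatorname{dist}(u^k,V)^2=\frac1m\sum_{j=1}^m\mathbb E\operatorname{dist}(U_j,V)^2\le8pL\delta+\frac{3L^2\sigma^2\psi}m.$$

The left side is the trace of the compression of $P$ to $V^\perp$. By Ky Fan's principle [2], it is at least $\sum_{i>\dim V}\omega_i$. □

**Theorem 4.3.** *Let $F$ be monotone on $\mathbb R^s$ and have an $(L,r)$-envelope, where $r\ge1$. Then the output of Algorithm 3.1 satisfies*

$$h(\bar x)\le\varepsilon\le\max\Big\{2\cdot10^6\,r^{1/3}\frac{LD^2}N,\ \ 15\frac{MD}{\sqrt N}\,e^{-N/(320r)}\Big\}.$$

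*In particular, a gap of at most $\epsilon_0>0$ is reached with*

$$O\Big(r^{1/3}\frac{LD^2}{\epsilon_0}+r\log\Big(2+\frac{MD}{\epsilon_0}\Big)\Big)$$

*evaluations of $F$, all at points of $C$.*

*Proof.* Suppose that $\varepsilon$ exceeds the first term of the maximum. Then $\varepsilon>0$ and

$$\gamma:=\frac{r^{1/3}L\sigma^2}{\varepsilon}\le5\cdot10^{-6}.$$

Let $p:=\lceil r^{1/3}\rceil$, so that $p\le r$ and $p\le2r^{1/3}$. For $4r\le i\le N$, let $G:=\lfloor i/(4r)\rfloor\ge i/(8r)$. Then $G(r+p)\le i/2$, so the left side of (4.1) is at least $i\omega_i/2$. Therefore

$$\omega_i\le\frac{32r^{1/3}L\delta}i+\frac{48r^{2/3}L^2\sigma^2\psi}{i^2}.$$

Since $\delta\ge\varepsilon$ and $i\le N\le5\psi$,

$$\kappa\omega_i\le32\gamma\frac Ni+48\gamma^2\frac{N\psi}{i^2}\le(800\gamma+240\gamma^2)\frac{\psi^2}{i^2}\le\Big(\frac{\psi}{15\,i}\Big)^2.$$

For $a>0$ we have $\sum_{i\ge1}\log(1+a^2/i^2)\le\int_0^\infty\log(1+a^2/t^2)\,dt<3.15\,a$. Hence

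$$\sum_{i\ge4r}\log(1+\kappa\omega_i)\le\frac\psi4.$$

For the remaining eigenvalues, use the concavity of the logarithm together with $\operatorname{tr}P\le M^2$ and $\kappa\le10D^2/\varepsilon^2$. Then (3.5) gives

$$\frac N{20}\le\frac\psi4\le4r\log\Big(1+\frac{5D^2M^2}{2r\varepsilon^2}\Big).$$

Apply the inequality $e^x-1\ge xe^{x/2}$ with $x=N/(80r)$. We obtain $\varepsilon^2\le200D^2M^2N^{-1}e^{-N/(160r)}$, so $\varepsilon$ is at most the second term of the maximum. □

**Corollary 4.4.** *Suppose in addition that $F$ is $\beta$-strongly monotone with $\beta$ known, and that Problem (1.1) has a solution $(x^*,w^*)$. For $0<d\le D$, a point within distance $d$ of $x^*$ can be found with*

$$O\Big(\Big[r^{1/3}\frac L\beta+r\log\Big(2+\frac M{\beta d}\Big)\Big]\log\frac{2D}d\Big)$$

*evaluations of $F$.*

*Proof.* We have $\varepsilon\ge\sum_i\lambda_i\ell_i(x^*)\ge\beta\|\bar x-x^*\|^2$. Double $N$ until the computed value $\varepsilon$ is at most $\beta D^2/16$. Then $x^*$ lies in $\{x\in C:\|x-\bar x\|\le D/4\}$, a set of diameter at most $D/2$. Restart on this set, and apply Theorem 4.3 to each stage. □

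## 5. Lower bound

We now construct a monotone operator that has a small envelope and discloses its coordinates slowly. The final step is the usual resisting-oracle argument [5, 17].

Fix integers $q,T\ge1$, and put $b:=q^2$, $n:=bT$ and $\eta:=1/(2nq)$. Divide $\{1,\dots,n\}$ into $T$ consecutive blocks of length $b$. For $w\in\mathbb R^n$, write $w_k$ for a coordinate and $w_{[l]}\in\mathbb R^b$ for block $l$. For $w$ in the unit simplex $\mathcal S\subset\mathbb R^n$, let $a_l(w)$ be the sum of the entries of $w_{[l]}$, and define

$$\tau_l:=\sum_{j\ge l}a_j,\qquad\theta_l:=\tau_l+\frac1n,\qquad\varphi_l:=\frac{\|w_{[l]}\|^2}{2(a_l+\eta)},\qquad\mu_l:=\frac{\theta_l}{a_l+\eta}>1.$$

We write $\tau=(\tau_1,\dots,\tau_T)$, and set $\tau_{T+1}=0$ and $\theta_{T+1}=1/n$. In any dimension, $S$ denotes the skew-symmetric matrix given by $(Sw)_k=\sum_{i<k}w_i-\sum_{i>k}w_i$. On $\mathcal S\times\mathcal S$ consider

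$$E(w,v):=\sum_{l=1}^T\big[\theta_l(w)\varphi_l(v)-\theta_l(v)\varphi_l(w)\big]+\langle Sw,v\rangle.$$

Let $W(w)$ be the gradient of $E(w,\cdot)$ at $w$. For $k$ in block $l$,

$$W_k(w)=\mu_lw_k-\mu_l\varphi_l-\sum_{j\le l}\varphi_j+(Sw)_k.$$

For $x=(z,t)\in\mathbb R^n\times\mathbb R^T$ and $k$ in block $l$, put

$$y_k:=qz_k+\frac kn,\qquad H_k(w;x):=W_k(w)+y_k+q\sum_{j\le l}(\tau_j(w)-t_j).$$

Let $w(x)\in\mathcal S$ solve

$$\langle H(w;x),v-w\rangle\ge0,\quad\forall v\in\mathcal S. \tag{5.1}$$

Equivalently, $w$ is supported on the indices at which $H_k(w;x)$ is smallest. With $\tau(x):=\tau(w(x))$, our operator is

$$F_0(x):=q\big(-w(x),\ t-\tau(x)\big).$$

The construction balances two effects. A block whose mass is small compared with the mass after it has a large $\mu_l$, and so depends mildly on $z$. All but a few blocks are of this kind. In the last occupied block, the term $Sw$ offsets $\mu_lw_k$ and stops the mass from spreading to new coordinates.

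**Lemma 5.1.** *Problem (5.1) has a unique solution, and $F_0$ is monotone. Moreover, $\|\tau(z,t)-\tau(z,t')\|\le\|t-t'\|$.*

*Proof.* The second derivative of $\varphi_l$ in a direction $d\in\mathbb R^b$ is

$$\frac1{a_l+\eta}\Big\|d-\frac{\sum_kd_k}{a_l+\eta}\,w_{[l]}\Big\|^2.$$

It is positive for $d\ne0$, because $\eta>0$. Each $\theta_l$ is affine and positive, so $E(w,\cdot)$ is strictly convex. Since $E(w,w)=0$, we get $E(w,v)>\langle W(w),v-w\rangle$ for $v\ne w$. Add the same inequality with $v$ and $w$ exchanged, and use $E(w,v)=-E(v,w)$. This shows that $W$ is strictly monotone. So $H(\cdot\,;x)$ is continuous and strictly monotone on $\mathcal S$, and (5.1) has exactly one solution [8].

Let $w,\tau$ correspond to $x=(z,t)$, and let $w',\tau'$ correspond to $x'=(z',t')$. Adding the two inequalities (5.1) and using the monotonicity of $W$ gives

$$-\langle w-w',z-z'\rangle\ge\|\tau-\tau'\|^2-\langle t-t',\tau-\tau'\rangle.$$

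For $z=z'$ this proves the last claim. In general it gives

$$\langle F_0(x)-F_0(x'),x-x'\rangle\ge q\|(t-t')-(\tau-\tau')\|^2\ge0.\qquad\square$$

For $0\le m\le n$, let $Z_m$ be the subspace of all $(z,t)$ with $z_k=0$ for $k>m$ and $t_l=0$ for $l>\lceil m/b\rceil$.

**Lemma 5.2.** (i) *$F_0(Z_m)\subset Z_{m+1}$ for $0\le m<n$.*

(ii) *There is a point $x^\sharp$ with $\|x^\sharp\|^2\le26T$ such that $\langle F_0(x^\sharp),x-x^\sharp\rangle=1$ for all $x\in Z_{n-1}$.*

*Proof.* (i) Let $x\in Z_m$, and let $l$ be the block containing $m+1$. Let $w$ solve (5.1) on the face of $\mathcal S$ where $w_k=0$ for $k>m+1$. We have $z_k=0$ for $k\ge m+1$, and $\tau_j=t_j=\varphi_j=0$ for $j>l$. For $k>m+1$ we also have $(Sw)_k-(Sw)_{m+1}=w_{m+1}$. Since $\theta_l=a_l+1/n$, it follows that, for such $k$,

$$H_k-H_{m+1}\ge\frac1n-(\mu_l-1)w_{m+1}=\frac1n-\Big(\frac1n-\eta\Big)\frac{w_{m+1}}{a_l+\eta}\ge0.$$

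Thus $w$ solves (5.1) on all of $\mathcal S$, and $F_0(x)\in Z_{m+1}$.

(ii) Define $x^\sharp$ by $t=(1,\dots,1)$, $z_k=5/q$ for $k<n$, and $z_n=1/q$. Then $\|x^\sharp\|^2\le25n/q^2+T=26T$. Let $w$ be the last vertex $e_n$ of $\mathcal S$. Then $\tau=t$ and $H_k-H_n\ge2-\mu_T\ge0$ for $k<n$. So $w(x^\sharp)=e_n$ and $F_0(x^\sharp)=(-qe_n,0)$, which proves the claim. □

To find the envelope we first study a single block. For $\alpha\ge0$, $\mu>0$ and $y\in\mathbb R^b$, let $\xi=\xi(\alpha,\mu,y)$ be the nonnegative vector with sum $\alpha$ that is supported on the smallest entries of $\mu\xi+S\xi+y$. It exists and is unique, being the solution of a strongly monotone variational inequality on a simplex. Let $\nu(\alpha,\mu,y)$ denote the value of these smallest entries.

**Lemma 5.3.** (i) *$\|\xi(\alpha,\mu,y)-\xi(\alpha,\mu,y')\|\le\|y-y'\|/\mu$.*

(ii) *If $\mu>1$, then $|\nu(\alpha,\mu,y)-\nu(\alpha,\mu,y')|\le\|y-y'\|$.*

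(iii) *On the set where $\theta\ge1/n$ and $0\le\alpha\le\theta/q$, the mapping $\Xi(\alpha,\theta,y):=\xi(\alpha,\theta/(\alpha+\eta),y)$ satisfies*

$$\|\Xi(\alpha,\theta,y)-\Xi(\alpha',\theta',y')\|\le4|\alpha-\alpha'|+|\theta-\theta'|+\frac2q\|y-y'\|.$$

*Proof.* (i) Add the two variational inequalities and use the skew-symmetry of $S$.

(ii) For $\alpha=0$ we have $\nu=\min_ky_k$, so let $\alpha>0$. Put $c_k:=\sum_{i\le k}\xi_i$ and $c_0:=0$. Since $(S\xi)_k=2c_{k-1}+\xi_k-\alpha$, the definition of $\xi$ gives

$$c_k=c_{k-1}+\frac{(\nu-y_k+\alpha-2c_{k-1})_+}{\mu+1}.$$

The right side is strictly increasing in $c_{k-1}$, because $\mu>1$. It is also nondecreasing in $\nu-y_k$. Use primes for the quantities belonging to $y'$, and suppose that $\nu-\nu'>\|y-y'\|$. Then $\nu-y_k>\nu'-y_k'$ for all $k$, so $c_k\ge c_k'$ by induction. The inequality is strict at any index with $\xi'_k>0$, and it stays strict afterwards. This contradicts $c_b=c_b'=\alpha$. The claim follows by symmetry.

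(iii) On the given set $\mu=\theta/(\alpha+\eta)\ge q/2$, so (i) controls the dependence on $y$. Any two admissible pairs $(\alpha,\theta)$ are joined within the set by first raising the smaller $\theta$ and then changing $\alpha$. We may thus vary one argument at a time.

Let $\theta>\theta'$ with $\alpha$ and $y$ fixed. Adding the two variational inequalities gives $\mu\|\xi-\xi'\|\le(\mu-\mu')\|\xi'\|$. Hence $\|\xi-\xi'\|\le\alpha(\theta-\theta')/\theta\le\theta-\theta'$.

Now let $\alpha>\alpha'$ with $\theta$ and $y$ fixed. The case $\alpha'=0$ is clear, so let $\alpha'>0$. The vector $v:=\xi/\alpha$ solves the variational inequality on the unit simplex with operator $\zeta v+\alpha Sv+y$, where $\zeta:=\alpha\mu=\theta\alpha/(\alpha+\eta)$. Define $v'$ and $\zeta'$ in the same way. We have $\|v'\|\le1$ and $\|Sv'\|\le\sqrt b=q$. Adding the two variational inequalities therefore gives

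$$\zeta\|v-v'\|\le(\zeta-\zeta')+q(\alpha-\alpha').$$

Since $\alpha'/\alpha\le\zeta'/\zeta\le1$ and $q\alpha/\zeta=q/\mu\le2$, we get $\alpha\|v-v'\|\le3(\alpha-\alpha')$. Hence $\|\xi-\xi'\|\le4(\alpha-\alpha')$. □

**Lemma 5.4.** *The operator $F_0$ has a $(111q,r_0)$-envelope, where $r_0=0$ if $q=1$, and $r_0\le2q^3\log(n+1)$ in general.*

*Proof.* We first show that

$$\|\tau(x)-\tau(x')\|\le6\|x-x'\|. \tag{5.2}$$

On block $l$, the vector $H(w;x)$ differs from $\mu_lw_{[l]}+Sw_{[l]}+y_{[l]}$ by a multiple of $(1,\dots,1)$. So $w\in\mathcal S$ solves (5.1) if and only if two conditions hold. The first is that $w_{[l]}=\xi(a_l,\mu_l,y_{[l]})$ for all $l$. The second is that, among the block minima

$$\nu(a_l,\mu_l,y_{[l]})-\mu_l\varphi_l-\sum_{j\le l}\varphi_j+(1-\tau_l-\tau_{l+1})+q\sum_{j\le l}(\tau_j-t_j), \tag{5.3}$$

those with $a_l>0$ are smallest.

Let $x=(z,t)$, $x'=(z',t')$ and $w=w(x)$, and let $y'$ correspond to $z'$. Define $\hat w$ by $\hat w_{[l]}:=\xi(a_l,\mu_l,y'_{[l]})$. It has the same $a_l$, $\tau_l$ and $\mu_l$ as $w$. Put

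$$f_l:=\varphi_l(\hat w)-\varphi_l(w),\qquad p_l:=\nu(a_l,\mu_l,y'_{[l]})-\nu(a_l,\mu_l,y_{[l]})-\mu_lf_l,\qquad p_0:=0.$$

By Lemma 5.3 (i) and (ii),

$$|f_l|\le\|\hat w_{[l]}-w_{[l]}\|\le\frac q{\mu_l}\|z_{[l]}-z'_{[l]}\|,\qquad|p_l|\le2q\|z_{[l]}-z'_{[l]}\|.$$

Define $\hat t$ by $q(\hat t_l-t_l):=p_l-p_{l-1}-f_l$. Then $\|\hat t-t\|\le5\|z-z'\|$, and the numbers (5.3) are the same for $(\hat w,z',\hat t)$ as for $(w,z,t)$. Hence $\hat w=w(z',\hat t)$, and so $\tau(x)=\tau(z',\hat t)$. Lemma 5.1 now gives $\|\tau(x)-\tau(x')\|\le\|\hat t-t'\|$, which implies (5.2).

Next, with all quantities evaluated at $w(x)$, set

$$\alpha_l:=\min\Big\{a_l,\frac{\theta_l}q\Big\},\qquad\tilde w_{[l]}(x):=\Xi(\alpha_l,\theta_l,y_{[l]}),\qquad R_l(x):=\Big(4a_l-\frac{2\theta_l}q\Big)_+,$$

$$K_0(x):=\big\{q\big(-\tilde w(x)-v,\ t-\tau(x)\big):\ v\in\mathbb R^n,\ \|v_{[l]}\|\le R_l(x)\ \ \forall l\big\}.$$

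If $a_l\le\theta_l/q$, then $w_{[l]}=\tilde w_{[l]}$. Otherwise $\|w_{[l]}-\tilde w_{[l]}\|\le2a_l\le R_l$. Thus $F_0(x)\in K_0(x)$.

When $x$ is replaced by $x'$, each of $\alpha_l$ and $R_l/4$ changes by at most $|\tau_l-\tau_l'|+|\tau_{l+1}-\tau'_{l+1}|$. Lemma 5.3 (iii) and (5.2) give

$$\|\tilde w(x)-\tilde w(x')\|\le2\|z-z'\|+9\|\tau-\tau'\|\le56\|x-x'\|,\qquad\|R(x)-R(x')\|\le48\|x-x'\|.$$

The mapping $x\mapsto t-\tau(x)$ is $7$-Lipschitz. So $K_0$ is Lipschitz with constant $(56+48+7)q=111q$.

If $R_l>0$, then $\theta_{l+1}=\theta_l-a_l\le e^{-1/(2q)}\theta_l$. The sequence $\theta_l$ is nonincreasing and $\theta_1/\theta_{T+1}=n+1$, so this happens for at most $2q\log(n+1)$ blocks. Each of them contributes $q^2$ dimensions to $K_0(x)$.

Finally, if $q=1$, then $a_l\le\theta_l$ for all $l$, so $w=\tilde w$. In that case $F_0$ is $63$-Lipschitz and is its own envelope. □

A *deterministic method with $N$ evaluations* chooses $N$ points of $\mathbb R^s$ one after another, receives the value of $F$ at each, and returns a point $\bar x\in C$. Its choices may depend on $C$, $L$, $r$, $N$ and all earlier answers.

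**Theorem 5.5.** *Let $1\le r\le N$, $s\ge5N+1$ and $L,D>0$, and let $C=\{x\in\mathbb R^s:\|x\|\le D/2\}$. For every deterministic method with $N$ evaluations there is a monotone operator $F$ on $\mathbb R^s$, with an $(L,r)$-envelope and with $M\le LD$, such that*

$$h(\bar x)\ge10^{-5}\Big(\frac r{\log3N}\Big)^{1/3}\frac{LD^2}N.$$

*This operator is single-valued, so the bound also holds if each evaluation returns the whole set $F(x)$.*

*Proof.* Take

$$q:=\max\Big\{1,\Big\lfloor\Big(\frac r{2\log3N}\Big)^{1/3}\Big\rfloor\Big\},\qquad T:=\Big\lceil\frac{N+1}{q^2}\Big\rceil.$$

Then $q^2\le N$, $N<n\le2N$ and $r_0\le r$. Put $L_0:=111q$ and $D_0:=2\sqrt{26T}$. For an $s\times(n+T)$ matrix $U$ with orthonormal columns, let

$$F(x):=\frac{LD}{L_0D_0}\,U\,F_0\Big(\frac{D_0}DU^\top x\Big).$$

This operator is monotone. The same formula applied to the envelope of Lemma 5.4 gives an $(L,r)$-envelope of $F$. On the ball of radius $D_0/2$ we have $\|F_0\|\le q(1+\sqrt{26T}+\sqrt T)\le L_0D_0$, so $M\le LD$.

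We choose $U$ while the method runs. Let $x^0,\dots,x^{N-1}$ be its queries, and put $x^N:=\bar x$. When $x^j$ is produced, only the columns of $U$ that belong to the coordinates of $Z_j$ have been fixed. All other columns will be chosen orthogonal to $x^0,\dots,x^j$, so that $U^\top x^j\in Z_j$. For $j<N$, Lemma 5.2 (i) shows that $F(x^j)$ depends only on the columns belonging to $Z_{j+1}$. We fix the missing ones and give the answer. After $x^N$ is produced, we fix all remaining columns. There is room for these choices, since $n+T+N+1\le s$.

We now have $U^\top\bar x\in Z_N\subset Z_{n-1}$. The point $x:=(D/D_0)Ux^\sharp$ lies in $C$, and Lemma 5.2 (ii) gives

$$h(\bar x)\ge\langle F(x),\bar x-x\rangle=\frac{LD^2}{L_0D_0^2}=\frac{q\,LD^2}{11544\,n}.$$

The claim follows from $n\le2N$ and $q\ge\frac12\big(r/(2\log3N)\big)^{1/3}$. □

**Corollary 5.6.** *Let $r\ge1$, $N\ge2$, $N\ge160\,r\log N$ and $s\ge5N+1$, and let $C$ be a ball of diameter $D$. Consider all monotone operators on $\mathbb R^s$ with an $(L,r)$-envelope and $M\le LD$. The smallest worst-case gap of a deterministic method with $N$ evaluations lies between*

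$$10^{-5}\Big(\frac r{\log3N}\Big)^{1/3}\frac{LD^2}N\qquad\text{and}\qquad2\cdot10^6\,r^{1/3}\frac{LD^2}N.$$

*Proof.* The second term in Theorem 4.3 is at most $15LD^2/N$, which gives the upper bound. The lower bound is Theorem 5.5. □

Taking $N=r^2$ and letting $r\to\infty$ shows that no deterministic method satisfies (1.2) with an exponent smaller than $1/3$.
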